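# The complexity of turning a decision tree into a smallest decision table

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision table is a decision tree that asks its questions in one fixed order. Zantema and Bodlaender showed that the smallest table equivalent to a tree can be exponentially larger than the tree, and that minimizing a given table is NP-complete. We determine the complexity of minimization when the input is a tree.

Given a decision tree and a number $k$ in binary, it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether an equivalent table of size at most $k$ exists. This already holds for two tables below a common root, with every attribute occurring at most twice. With one table, or one occurrence, the problem is in NP. Moreover, for some $\varepsilon>0$ it is $\Sigma_2^p$-hard to approximate the minimal size within a factor $2^{\varepsilon n}$ for trees of size $n$, already for two tables below a root and three occurrences. This factor is optimal up to the value of $\varepsilon$, and the gap problem lies in $\Sigma_2^p$ even for the factor 2.

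## 1 Introduction

Consider a help desk that accepts an urgent request if an engineer is free, and any other request if the customer has a contract. Asking about urgency first gives a decision tree with three decisions. If the form used at the desk puts that question last, five decisions are needed:

| engineer free? | yes | yes | yes | no | no | no |
|---|---|---|---|---|---|---|
| contract? | yes | no | no | yes | yes | no |
| urgent? | – | yes | no | yes | no | – |
| **accept?** | yes | yes | no | no | yes | no |

Here the remedy is to change the form. But if different branches of a tree prefer different orders, every form is a compromise. This paper is about the cost of finding the best one.

Zantema and Bodlaender [15] identify decision tables with decision trees that follow a single order, and they prove two results. First, there is a tree of size $4n+1$ for which every equivalent table has size at least $2^{n/2}$. It consists of two tables below a common root, and no attribute occurs in it more than twice. Second, it is NP-complete to decide whether a given *table* has an equivalent table of size at most $k$. For minimization within the class of all decision trees, NP-hardness is proved in [14], and hardness of approximation within any constant in [9].

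The first result of [15] shows that the second need not carry over to a given *tree*, since the table may be too large to serve as a certificate. (A sentence before Lemma 9 of [15] speaks of NP-completeness for a single tree, but the theorem is stated for tables.) We know of no earlier lower bound beyond NP-hardness for this problem.

We show that for trees, with $k$ in binary, the problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. By Toda's theorem [10] it is therefore outside the polynomial hierarchy, unless that hierarchy collapses. The hard trees have both properties of the example above: two tables below a root, and two occurrences per attribute. Allowing three occurrences, we also show that it is $\Sigma_2^p$-hard to estimate the minimal size within a factor $2^{\varepsilon n}$ for trees of size $n$, for some $\varepsilon>0$. So unless the hierarchy collapses, such an estimate cannot be computed in polynomial time even with an oracle for satisfiability. The factor $2^n$ is trivial.

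Hardness beyond NP is known for other minimization problems. Minimizing a DNF is $\Sigma_2^p$-complete [11], and finding the decision tree depth of a function given by a circuit is PSPACE-hard [8]. Closest in spirit is the result of Goldsmith, Hagen and Mundhenk [4] that comparing the size of the smallest DNF of a monotone formula with a binary number is PP-complete. In these cases it is already hard to test two inputs for equivalence. For decision trees that test takes quadratic time [13], and the hardness comes from the order alone.

The proof has two parts. In Section 4 we construct a table whose size, under certain bad orders, counts the independent sets of a graph. A minimizer would avoid those orders. Section 3 prevents this, by using the exponential example of [15] to make any violation of prescribed precedences more expensive than all that it could save.

## 2 Basic definitions and properties

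We use the notation of [15]. A *decision tree* is $0$, $1$, or $p(T,U)$, where $p$ is a binary attribute and $T,U$ are decision trees. An *instance* assigns values to the attributes; the value 1 selects the left branch. The *size* $\#T$ is the number of internal nodes. Two trees are *equivalent* if they compute the same function.

A tree is *compatible* with a total order $<$ on the attributes if the labels increase along every path. It is a *decision table* if it is compatible with some order. In particular, a tree in which no attribute occurs twice is a table.

The *normal form* $N(T,<)$ is the table that always asks for the least attribute on which the remaining function depends. It is the smallest table that is equivalent to $T$ and compatible with $<$ [15]. So the smallest table equivalent to $T$ has size
$$\mathrm{opt}(T)=\min_{<}\ \#N(T,<),$$
which is less than $2^{\#T}$. Numbers in the input are written in binary. Reductions are polynomial-time many-one reductions unless stated otherwise.

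**Lemma 1** *The function $(T,<)\mapsto\#N(T,<)$ belongs to $\#\mathrm P$.*

**Proof:** Equivalence of trees can be tested in polynomial time [13], hence so can dependence of a restricted tree on an attribute. We can therefore check in polynomial time whether a bit string describes a path from the root of $N(T,<)$ to an internal node. Such strings have length less than $\#T$, and there are $\#N(T,<)$ of them. □

The size of a normal form is affected by accidental equalities between subfunctions. We will work with a simpler count that ignores them.

**Definition 2** A *frame* is a decision tree with unlabelled leaves, written $*$, in which no attribute occurs twice on a path. Fix a frame $S$, an order $<$ and an instance $s$.

- An attribute $q$ *blocks* a node if it labels an ancestor of that node and $s(q)$ selects the branch not containing the node.
- An attribute $p$ is *asked* if some node labelled $p$ is not blocked by any attribute $q<p$.
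- The *run* of $s$ is its restriction to the asked attributes.

We write $a_S(s)$ for the number of asked attributes, and $R(S,<)$ for the number of distinct runs.

Suppose that a node is blocked by attributes smaller than $p$, and take the topmost ancestor responsible for this. That ancestor is itself blocked by nothing smaller than $p$, so its label is asked. Hence:

> (∗) An attribute $p$ is asked if and only if some node labelled $p$ is not blocked by any *asked* attribute $q<p$.

**Lemma 3** *Let $S,S'$ be frames.*

1. *An instance that extends a run has that run. Consequently, for a uniformly random instance $s$,*
$$R(S,<)=\mathbb E\,\big[2^{a_S(s)}\big].\tag{1}$$
2. *If $S$ has $h$ leaves then $R(S,<)\ge h$, with equality if $S$ is compatible with $<$. If no attribute occurs twice in $S$, equality holds only in that case.*
3. *For a new attribute $r$ we have $R(r(S,S'),<)\ge R(S,<)+R(S',<)$, with equality if $r$ precedes all attributes of $S$ and $S'$.*

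**Proof:** The first assertion follows from (∗) by induction along $<$. Thus a run on $a$ attributes has probability $2^{-a}$, which gives (1).

For part 2, all attributes on the path of $s$ are asked, and a leaf at depth $d$ is reached with probability $2^{-d}$. If $S$ is compatible with $<$, nothing else is asked. Otherwise some node has a label $p$ smaller than the label of its parent. An instance that reaches the parent and takes the other branch asks $p$. If $p$ occurs only once, it is not on the path of that instance.

For part 3, if $s(r)=1$ then $r$ is asked, and so is everything asked in $S$. If $r$ comes first, nothing else is asked. The case $s(r)=0$ is symmetric. □

The *completion* $\widehat S$ of a frame $S$ is the decision tree obtained by replacing each leaf by $z(1,0)$, with a new attribute $z$ for each leaf. The next lemma is a version for trees of Lemma 9 of [15], from which we take the idea of moving such attributes to the end.

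**Lemma 4** *For every order, $\#N(\widehat S,<)\ge 2R(S,<)-1$, with equality if the new attributes come last. Hence $\mathrm{opt}(\widehat S)=2\min_<R(S,<)-1$.*

**Proof:** First let the new attributes come last. Let $p$ be an attribute of $S$, and fix the values of all attributes smaller than $p$. If these block every node labelled $p$, the remaining function does not depend on $p$. Otherwise some extension reaches such a node. Changing $p$ then changes the new attribute that gives the result, so the function does depend on $p$. The normal form therefore consists of the runs of $S$, each followed by one new attribute. Its size is $2R(S,<)-1$.

Now suppose that a new attribute $z$ immediately precedes an attribute $p$ of $S$. It suffices to show that exchanging them does not increase the number of leaves of the normal form. Let $f$ be a function that remains after fixing the attributes before $z$. We may assume that $f$ depends on both $z$ and $p$, since otherwise its subtable is unchanged.

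Write $f_{ab}$ for $f$ with $z=a$ and $p=b$, and $\lambda_{ab}$ for the number of leaves of its normal form. Before the exchange, the number of leaves for $f$ is $\sum\lambda_{ab}$, less a saving of $\lambda_{a0}$ for each $a$ with $f_{a0}=f_{a1}$. After the exchange, the saving is $\lambda_{0b}$ for each $b$ with $f_{0b}=f_{1b}$. As $f$ depends on $p$, at most one $a$ gives a saving.

If $p$ is not on the path to the node labelled $z$, then $p$ has no influence on whether that node is reached. Where it is reached, $f_{ab}=a$, and elsewhere $f_{ab}$ is independent of $a$. So $f_{00}=f_{01}$ if and only if $f_{10}=f_{11}$, and there was no saving before the exchange.

If $p$ is on that path, some value $b$ of $p$ avoids the node, so $f_{0b}=f_{1b}$. The new saving is at least $\lambda_{0b}$. The old saving, if any, was $\lambda_{ab}=\lambda_{0b}$. □

## 3 Enforcing an order

For sequences $P=(p_1,\dots,p_l)$ and $Q=(q_1,\dots,q_l)$ of attributes and a frame $S$, define the *ladder*
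$$L(P,Q,S)=p_1\big(q_1(*,*),\ p_2\big(q_2(*,*),\ \dots\ p_l(q_l(*,*),S)\dots\big)\big).$$
The exponential example of [15] consists of two ladders in which $P$ and $Q$ exchange roles. We use it to multiply the number of runs of another frame by a large factor.

Let $C$ and $H$ be frames, possibly sharing attributes, let $H$ have $h$ leaves, and let $n\ge1$. Take new attributes $r,r'$ and two sequences $P,Q$ of $2n$ new attributes each. Let $D$ be any frame with $h$ leaves whose nodes carry distinct new attributes. Define
$$S_1=L(P,Q,H),\qquad S_2=r'\big(C,\ L(Q,P,D)\big),\qquad V_n(C,H)=r(S_1,S_2).$$
If each of $C$ and $H$ is compatible with some order, then $\widehat S_1$ and $\widehat S_2$ are decision tables. Every new attribute occurs at most twice. Put $\kappa_n=10(2^n-1)$.

**Lemma 5** *Let $V=V_n(C,H)$. For every order,*
$$R(V,<)\ \ge\ R(S_1,<)+R(S_2,<)\ \ge\ R(C,<)+\kappa_n+2^{n+1}\sqrt{h\,R(H,<)}.$$
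*Every order on the attributes of $C$ and $H$ with which $H$ is compatible has an extension for which all three expressions equal $R(C,<)+\kappa_n+2^{n+1}h$.*

**Proof:** Let $k_i$ be the number of $j\le i$ with $q_j<p_j$. We apply (1) to $S_1$.

For $0\le i<2n$, consider the instances with $p_1=\dots=p_i=0$ and $p_{i+1}=1$. They ask $p_1,\dots,p_{i+1}$, the attribute $q_{i+1}$, and every $q_j$ with $j\le i$ and $q_j<p_j$. So they contribute at least $2\cdot2^{k_i}$.

The instances that are 0 on all of $P$ ask all of $P$, $k_{2n}$ attributes of $Q$, and everything that they ask in $H$. They contribute at least $2^{k_{2n}}R(H,<)$.

The same count applies to $L(Q,P,D)$, with $i-k_i$ in place of $k_i$. Together the two ladders therefore have at least
$$\sum_{i=0}^{2n-1}2\big(2^{k_i}+2^{i-k_i}\big)\ +\ 2^{k_{2n}}R(H,<)+2^{2n-k_{2n}}h\tag{2}$$
runs. Each term of the sum is least for $k_i=\lfloor i/2\rfloor$, and then the sum is $\sum_{j=0}^{n-1}(4+6)2^j=\kappa_n$. The last two terms add up to at least $2^{n+1}\sqrt{hR(H,<)}$, by the inequality of arithmetic and geometric means. Lemma 3(3) now gives both inequalities.

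For the extension, start with $r,r'$. Then list the pairs $\{p_j,q_j\}$ for $j=1,\dots,2n$, with $q_j$ first exactly when $j$ is even. Continue with the given order, and end with an order with which $D$ is compatible. The ladders now ask only the attributes counted above. Moreover $k_i=\lfloor i/2\rfloor$ and $R(H,<)=R(D,<)=h$, so (2) equals $\kappa_n+2^{n+1}h$. Equality holds in both uses of Lemma 3(3). □

## 4 Counting by reordering

A *switch graph* is a graph $G$ together with a partition of its vertices into $\alpha$ cliques and a list of disjoint pairs of vertices. We call the vertices $1,\dots,m$ and write $e$ for the number of edges. A *choice* $y$ keeps one vertex of each pair and deletes the other, leaving a graph $G_y$. Let $\alpha(y)\le\alpha$ be the largest size of an independent set of $G_y$. Let $\iota(y)$ be the number of independent sets of $G_y$ of size $\alpha$.

In this section we construct a frame $C$ for which an order makes a choice $y$, and the number of runs reveals $\iota(y)$. A *gadget of width $w$* is a ladder $L(P,Q,*)$ on $2w$ distinct attributes. We say that one sequence *precedes* another if all its members precede all members of the other.

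**Lemma 6** *Let $W=L(P,Q,*)$ be a gadget of width $w$. If $Q$ precedes $P$ then $R(W,<)\ge2^w(w+1)$, with equality if $P$ is increasing. If $P$ is increasing and precedes $Q$, then $R(W,<)=2w+1$.*

**Proof:** In the first case all of $Q$ is always asked. The members of $P$ are asked as in the frame $p_1(*,p_2(*,\dots))$, which has $w+1$ leaves. In the second case $W$ is compatible with $<$. Now apply (1) and Lemma 3(2). □

Fix a switch graph and an integer $w\ge3$. For every vertex $v$ take a gadget $W_v^0$ of width $w$ and a gadget $W_v^1$ of width $2w$. Take one more gadget $W_*$ of width $w$, called the *tail*. The gadgets have disjoint sets of attributes. Put
$$b_0=2^w(w+1),\qquad b_1=2^{2w}(2w+1),\qquad \rho=2^{w-2},\qquad M=b_1^{\alpha}\,b_0^{m-\alpha}.$$
Note that $b_1\ge\rho b_0$ and $b_0\ge\rho(4w+1)$.

Every vertex $v$ also gets two attributes $c_v,t_v$. Every edge gets one attribute, whose value determines which of its two ends *owns* it. Fix an order on the edge attributes. Let $A_v$ be the frame that tests the edges at $v$ in this order. It stops in a leaf at the first edge that $v$ does not own, and continues with $W_v^1$ if $v$ owns them all. Define
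$$F_v=c_v(A_v,W_v^0),\qquad C=t_1\big(F_1,\ t_2(F_2,\ \dots\ t_m(F_m,W_*)\dots)\big).$$
Edge attributes occur twice in $C$, and all other attributes once. The frame $C$ is compatible with the order that lists the $t_v$, the $c_v$, the edges, and then for each gadget $P$ followed by $Q$.

The orders that we want to enforce are quite different. We describe them by *chains*, which are sequences of attributes. The chains are grouped into *units* of three kinds.

- Each gadget $L(P,Q,*)$ that is $W_v^0$, or is $W_v^1$ with $v$ unpaired, has a *fixed unit* with the single chain $Q\,P\,t_v$.
- Each pair $\{u,v\}$, with $W_u^1=L(P_u,Q_u,*)$ and $W_v^1=L(P_v,Q_v,*)$, has a *pair unit* with the two chains $Q_u\,P_v\,t_v$ and $Q_v\,P_u\,t_u$.
- The tail $L(P_*,Q_*,*)$ has the *tail unit*, with the chain $Q_*\,P_*$.

We number the units once and for all: fixed units first, then pair units, then the tail unit. An order *respects* a unit if the chains of that unit are increasing.

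A gadget $L(P,Q,*)$ in $F_v$ is *active* if $Q$ precedes $P$ and $P$ precedes $t_v$. The tail is active if $Q_*$ precedes $P_*$. The gadget of a respected fixed unit or tail unit is active. A respected pair unit has at least one active gadget: if the least member of $P_u\cup P_v$ lies in $P_v$, then $Q_u$ precedes $P_u$ too, so $W_u^1$ is active.

For a choice $y$, the *standard order* $<_y$ lists:

1. the $c_v$, and then the edge attributes in their fixed order;
2. $Q\,P$ for each fixed unit in turn;
3. $Q_u\,P_v\,Q_v\,P_u$ for each pair unit in turn, where $y$ keeps $u$ and deletes $v$;
4. $t_1,\dots,t_m$, and finally $Q_*\,P_*$.

It respects all units.

**Lemma 7** *For every choice $y$ we have $R(C,<_y)=(m+b_0)Z$, where*
$$Z\le M\big(\iota(y)+2^{m+e}/\rho\big)\qquad\text{and}\qquad Z\le M\,2^{m+e}\rho^{\,\alpha(y)-\alpha}.$$

**Proof:** The attributes of $F_1,\dots,F_m$ precede all of $t_1,\dots,t_m$. So such an attribute is asked in $C$ exactly if it is asked in some $F_v$. Let $Z$ be the number of ways in which a run can proceed on these attributes. Each has $m+b_0$ continuations: $m$ that end with some $t_v=1$, and $b_0$ through the tail.

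Call the part of a run on the $c_v$ and the edge attributes its *opening*. There are at most $2^{m+e}$ openings. An opening consists of the paths taken in $F_1,\dots,F_m$, each up to a leaf or a gadget. Only the gadgets reached have attributes asked. By Lemma 6, an opening contributes to $Z$ a product with one factor for each vertex $v$, namely

- $b_0$ if $c_v=0$;
- $b_1$ if $W_v^1$ is reached and $v$ belongs to $G_y$;
- at most $4w+1\le b_0/\rho$ otherwise.

Let $I$ be the set of vertices of the second kind. They own all their edges, so $I$ is independent in $G_y$. The product is at most $b_1^{|I|}b_0^{m-|I|}\le M\rho^{|I|-\alpha}$, which gives the second bound.

The product is at most $M/\rho$ unless $|I|=\alpha$ and no vertex is of the third kind. In that case it equals $M$, and $I$ determines the opening. This gives the first bound. □

The lower bound has to cover all orders. In particular, the chains say nothing about the positions of the $c_v$ and the edge attributes.

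**Lemma 8** *Let $<$ respect all units except $j$ of them. Then there is a choice $y$ with the following properties.*

1. *If $\alpha(y)=\alpha$, then $R(C,<)\ge M\,b_1^{-j}$.*
2. *If $j=0$ and $w\ge m$, then $R(C,<)\ge b_0M\,\iota(y)$.*

**Proof:** In each respected pair let $y$ keep a vertex $u$ for which $W_u^1$ is active. In the other pairs choose arbitrarily.

Let $C'$ be obtained from $C$ by replacing all gadgets by leaves. An attribute of $C'$ is asked in $C'$ exactly if it is asked in $C$. Let $\tau$ be a run of $C'$ that gives the value 0 to all of $t_1,\dots,t_m$. Call a gadget in $F_v$ *open* for $\tau$ if no attribute assigned by $\tau$, other than $t_v$, blocks its root. The tail is always open.

**Claim:** The instances extending $\tau$ contribute at least $\prod_W R(W,<)$ to the expectation (1) for $C$, where $W$ ranges over the gadgets that are open and active.

To see this, let $s$ extend $\tau$, and let $p$ be asked in such a gadget $W$ considered on its own. No smaller attribute of $W$ blocks the node labelled $p$. An asked attribute above $W$ is assigned by $\tau$. So it can block this node only if $W$ lies in $F_v$ and the attribute is $t_v$, and then $p<t_v$ because $W$ is active. By (∗), $p$ is asked in $C$. Hence
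$$a_C(s)\ge|\tau|+\sum_Wa_W(s).$$
The run $\tau$ has probability $2^{-|\tau|}$, and the gadgets share no attributes with each other or with $C'$. The claim follows.

Now let $I$ be an independent set of size $\alpha$ in $G_y$. Take an instance in which all $t_v$ are 0, $c_v=1$ exactly for $v\in I$, and the vertices of $I$ own all their edges. Let $\tau_I$ be its run in $C'$. The gadgets $W_v^1$ for $v\in I$ and $W_v^0$ for $v\notin I$ are open for $\tau_I$. These $m$ gadgets belong to distinct units, and they are active whenever their unit is respected. The claim and Lemma 6 give part 1.

If $j=0$, these gadgets and the tail are all active, so each $\tau_I$ contributes at least $b_0M$. If the runs $\tau_I$ are distinct, their contributions add up by Lemma 3(1), and part 2 follows. If $\tau_I=\tau_{I'}$ with $I\ne I'$, take $v\in I'\setminus I$. Then $W_v^1$ is a further open and active gadget for $\tau_I$. This run alone contributes at least $b_0Mb_1\ge b_0M2^m\ge b_0M\iota(y)$. □

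For the exact results we take $w=2m+e+3$. Then $2^{m+e}/\rho\le\frac12$ and $m(2^m+\frac12)<b_0/2$, so Lemma 7 gives
$$R(C,<_y)\ \le\ (m+b_0)M\big(\iota(y)+\tfrac12\big)\ <\ b_0M\big(\iota(y)+1\big).\tag{3}$$

## 5 Finding small tables for trees is hard

We pass from formulas to switch graphs by the usual conflict graph, as in [3]. Let $\varphi(y,x)$ be a CNF formula with at most three literals per clause, in two sequences $y,x$ of variables. Each variable gets a clique of two vertices, one for each value. Each clause gets a clique with one vertex for each satisfying assignment to its variables. Two vertices are adjacent exactly if they disagree on a variable. The pairs are the cliques of the variables in $y$.

Choices are now assignments to $y$. An independent set meeting all cliques is a satisfying assignment, so $\iota(y)$ is the number of $x$ satisfying $\varphi(y,x)$.

**Lemma 9**

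1. *Given a switch graph and a number $K$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether $\iota(y)\le K$ for some $y$.*
2. *There are constants $\delta,\Delta>0$ such that, for switch graphs with $e\le\Delta m$, it is $\Sigma_2^p$-hard to distinguish the case that $\alpha(y)\le\alpha-\delta m$ for some $y$ from the case that $\alpha(y)=\alpha$ for all $y$.*

**Proof:** The problem E-MAJSAT asks, for a formula $\psi(y,x)$, whether for some $y$ the majority of all $x$ satisfy $\psi$. Littman, Goldsmith and Mundhenk [7] proved it $\mathrm{NP}^{\mathrm{PP}}$-complete. Introducing a variable for each gate of $\neg\psi$ gives a formula $\varphi$ as above for which $\iota(y)$ is the number of $x$ falsifying $\psi(y,x)$. If $x$ has $l\ge1$ variables, take $K=2^{l-1}-1$.

For part 2 we use the following theorem of Haviv, Regev and Ta-Shma [6]. There are constants $B$ and $\eta>0$ such that, for 3-CNF formulas $\varphi(y,x)$ in which each variable occurs at most $B$ times, it is $\Pi_2^p$-hard to distinguish these two cases:

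- for every $y$, some $x$ satisfies all clauses;
- for some $y$, every $x$ leaves at least a fraction $\eta$ of the clauses unsatisfied.

Let $\varphi$ have $\mu$ clauses and no unused variables. Its graph has bounded degree, and $m\le13\mu$. In the first case $\alpha(y)=\alpha$ for all $y$.

In the second case, take the stated $y$ and an independent set $I$ of $G_y$ that misses $i$ cliques. Choose $x$ in agreement with $I$. A clause is satisfied by $(y,x)$ if $I$ meets its clique and the cliques of its variables in $y$. So at most $Bi$ clauses are unsatisfied, whence $i\ge\eta m/(13B)$. □

We first note that the size of a reordered table is hard to compute even if the order is given.

**Theorem 10** *Computing $\#N(T,<)$ from $T$ and $<$ is $\#\mathrm P$-complete under Turing reductions, even if $T$ is a decision table in which every attribute occurs at most twice.*

**Proof:** Membership is Lemma 1. Counting the satisfying assignments of a 3-CNF formula is $\#\mathrm P$-complete [12]. Form its switch graph without pairs, so that there is only one choice $y$. Take $w=2m+e+3$ and $T=\widehat C$, and extend $<_y$ by putting the new attributes last. By Lemma 4, Lemma 8(2) and (3),
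$$\iota(y)=\left\lfloor\frac{\#N(T,<_y)+1}{2b_0M}\right\rfloor.\qquad\square$$

To state the chains as a frame $H$ we need two abbreviations. For a sequence $X=(x_1,\dots,x_l)$ of attributes, and with new attributes $f_i$, let
$$\mathrm{path}(X,S)=x_1(*,x_2(*,\dots x_l(*,S)\dots)),$$
$$\mathrm{fork}(U_1,\dots,U_l)=f_1(U_1,f_2(U_2,\dots f_{l-1}(U_{l-1},U_l)\dots)).$$
We can now prove the first of the two main results.

**Theorem 11** *Given a decision tree $T$ and a number $k$ in binary, it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether $\mathrm{opt}(T)\le k$. This holds even if $T=r(T_1,T_2)$ for decision tables $T_1,T_2$ and every attribute occurs at most twice in $T$.*

**Proof:** For membership, guess an order. By Lemma 1, one query to a PP oracle compares $\#N(T,<)$ with $k$.

For hardness, take a switch graph and $K$ as in Lemma 9(1), and construct $C$ with $w=2m+e+3$. Let $X$ be the concatenation of the sequences $Q\,P$ of the fixed units, as in item 2 of the standard orders. Define $H=\mathrm{path}(X,U)$, where $U$ is the fork of

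- the frames $t_v(*,*)$ for all unpaired vertices $v$, and
- the frames $\mathrm{path}(Y,*)$ for all chains $Y$ of the pair units and the tail unit.

No attribute occurs twice in $H$, and edge attributes do not occur at all. Every $t_v$ lies below all of $X$, so an order with which $H$ is compatible respects all units. Conversely, $H$ is compatible with every standard order, once the attributes of the fork are inserted directly after $X$.

Let $h$ be the number of leaves of $H$. Put $K'=b_0M(K+1)$, take the least $n\ge1$ with $2^{n+1}\ge3K'$, and define
$$V=V_n(C,H),\qquad T=\widehat V,\qquad\theta=K'+\kappa_n+2^{n+1}h.$$
All of this can be computed in polynomial time, and $T$ has the required form. We claim that $\iota(y)\le K$ for some $y$ if and only if $R(V,<)<\theta$ for some order.

If $\iota(y)\le K$, then $R(C,<_y)<K'$ by (3). Lemma 5 extends this order to one with $R(V,<)<\theta$.

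Now assume that $\iota(y)\ge K+1$ for all $y$, and consider any order. If $H$ is compatible with it, Lemma 8(2) gives $R(C,<)\ge K'$, so $R(V,<)\ge\theta$ by Lemma 5. If not, $R(H,<)\ge h+1$ by Lemma 3(2). Since $\sqrt{h(h+1)}\ge h+\frac13$, Lemma 5 gives
$$R(V,<)\ \ge\ \kappa_n+2^{n+1}h+2^{n+1}/3\ \ge\ \theta.$$

This proves the claim. By Lemma 4 we may take $k=2\theta-3$. □

Theorem 7 of [15] shows that minimizing the total size of several tables under a common order is NP-complete, provided that the given tables are compatible with a common order. Without that hypothesis the complexity changes already for two tables.

**Corollary 12** *Given decision tables $T_1,T_2$ and a number $k$ in binary, it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether $\#N(T_1,<)+\#N(T_2,<)\le k$ for some order.*

**Proof:** Membership is as before. By Lemma 5, the claim in the last proof also holds with $R(S_1,<)+R(S_2,<)$ in place of $R(V,<)$. Take $T_i=\widehat S_i$ and $k=2\theta-4$, and apply Lemma 4. □

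For approximation it is not enough that a violation adds one run to $H$. Each violated unit has to contribute a constant factor. We achieve this with one more occurrence per attribute.

**Theorem 13** *There is a constant $\varepsilon>0$ such that, given a decision tree $T$ and a number $k\ge1$ in binary, it is $\Sigma_2^p$-hard to distinguish*
$$\mathrm{opt}(T)\le k\qquad\text{from}\qquad\mathrm{opt}(T)>2^{\varepsilon\#T}\,k.$$
*This holds even if $T=r(T_1,T_2)$ for decision tables $T_1,T_2$ and every attribute occurs at most three times in $T$. On the other hand, for arbitrary decision trees, some language in $\Sigma_2^p$ contains all pairs $(T,k)$ with $\mathrm{opt}(T)\le k$ and none with $\mathrm{opt}(T)>2k$.*

**Proof:** We start with the upper bound. For any $\#\mathrm P$ function, Goldwasser and Sipser [5] give an Arthur–Merlin protocol that with high probability accepts if its value is at least $2k$ and rejects if its value is at most $k$. The inclusion $\mathrm{AM}\subseteq\Pi_2^p$ [1] also holds for promise problems. By Lemma 1 there is therefore a $\Sigma_2^p$ predicate that is true if $\#N(T,<)\le k$ and false if $\#N(T,<)>2k$. Quantifying existentially over the order gives the language.

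For hardness, take a switch graph as in Lemma 9(2). By taking disjoint copies we may assume that $m$ is sufficiently large. Construct $C$ with a constant $w$ satisfying $(w-2)\delta\ge\Delta+3$.

A *link* is a pair $(p,q)$ such that $q$ directly follows $p$ in a chain. It is *violated* if $q<p$. A unit has at most $8w$ links; number them. For $i=1,\dots,8w$, go through the units that have an $i$-th link, in their fixed numbering. Let $X_i$ list the first members of these links and $Y_i$ the second members. Define
$$H_i=L(X_i,Y_i,*),\qquad H=\mathrm{fork}(H_1,\dots,H_{8w}).$$

The members of $X_i$ are gadget attributes of different units. So they are distinct, and they increase in every standard order. A member of $Y_i$ is either some $t_v$, or another gadget attribute of the same unit as the first member of its link. So it does not occur in $X_i$. Hence $H$ is a frame, and it is compatible with every standard order once the attributes of the fork are put first.

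Each gadget attribute lies in one chain, and each $t_v$ is the last member of two chains. So every attribute occurs at most twice in $H$. Again, edge attributes do not occur.

Suppose that an order fails to respect $j$ units. Then some $H_i$ contains at least $j/(8w)$ violated links. The instances that are 0 on $X_i$ ask all of $X_i$ and the second members of all these links. At least $j/(16w)$ of those second members are distinct. By (1) and Lemma 3(3),
$$R(H,<)\ge2^{j/(16w)}.\tag{4}$$

Let $h$ be the number of leaves of $H$, and define
$$n=\lfloor\log_2M\rfloor-m,\qquad V=V_n(C,H),\qquad T=\widehat V,\qquad k=(24+4h)2^n.$$
Then $n\ge1$, and $T$ has the required form. As $w$ and $\Delta$ are constants, $h$, $n$ and $\#T$ are all $O(m)$.

First assume that $\alpha(y)\le\alpha-\delta m$ for some $y$. By Lemma 7 and the choice of $w$,
$$R(C,<_y)\le(m+b_0)M4^{-m}\le M2^{-m}<2^{n+1}.$$
Lemma 5 gives an order with $R(V,<)\le(12+2h)2^n$. Hence $\mathrm{opt}(T)\le k$.

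Next assume that $\alpha(y)=\alpha$ for all $y$. Put $\gamma=1/(64w\log_2b_1)$. Consider any order, and let it fail to respect $j$ units. If $b_1^{\,j}\le2^{m/2}$, then Lemmas 5 and 8(1) give
$$R(V,<)\ge M2^{-m/2}\ge2^{n+m/2}\ge2^{n+\gamma m}.$$
Otherwise $j>m/(2\log_2b_1)$, and Lemma 5 and (4) give
$$R(V,<)\ge2^{n+j/(32w)}\ge2^{n+\gamma m}.$$
By Lemma 4 we obtain $\mathrm{opt}(T)/k\ge2^{\gamma m}/(24+4h)$. Since $h$ and $\#T$ are $O(m)$, this exceeds $2^{\varepsilon\#T}$ for a suitable constant $\varepsilon>0$. □

## 6 Concluding remarks

Minimizing one decision table is NP-complete [15]. We showed that joining two tables by a single question makes the problem $\mathrm{NP}^{\mathrm{PP}}$-complete. For every gap between 2 and $2^{\varepsilon\#T}$, the corresponding promise problem is $\Sigma_2^p$-complete. Both results depend on the exponential difference between trees and tables. If $k$ is written in unary, one can guess an order and build the normal form until it exceeds $k$ nodes, so the problem is in NP.

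We do not know whether two occurrences per attribute suffice in Theorem 13, and we have not tried to optimize $\varepsilon$.

Sharing equal subtables turns a decision table into an ordered binary decision diagram. Improving the order of a given diagram is NP-complete [2], and one may ask whether that problem also rises to $\mathrm{NP}^{\mathrm{PP}}$ when the input is a decision tree. Our proof does not settle this, since it counts runs that lead to the same subfunction separately.
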